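# Robust Wasserstein k-center Coresets: A Short Proof by Contaminating the Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Wasserstein center clustering (RWC-clustering) summarizes noisy probability measures by $k$ clean ones. A recent theorem states that a hierarchical farthest-point algorithm quickly finds a small coreset for this problem when the data have low doubling dimension. Since the robust distance is not a metric, the existing proof compares all the ways of removing outliers from two nearby measures. We avoid this comparison by adding outliers to the centers. Up to a fixed factor, the robust distance to the centers then becomes the ordinary Wasserstein distance to a set, and the error bound becomes the triangle inequality. The whole theorem follows from two lemmas of a few lines each and one induction. The proof covers every Wasserstein exponent $z\ge1$ and assumes only that the Wasserstein distance is a metric.

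## 1 Introduction

The metric $k$-center problem asks for a set $C$ of $k$ points minimizing
$$\max_{x\in Q}\ \mathrm{dist}(x,C)$$
for a dataset $Q$. This objective is easy to compress. The distance to a set is 1-Lipschitz, so a subset that comes within $r$ of every data point preserves the objective up to an additive $r$.

Anonymous [2025] studies a version in which the data are probability measures, and each may discard a fraction $\zeta$ of its mass before being transported to a center. The main result of that paper, its Theorem 4.2, gives a coreset of size $\mathcal O((R/r)^{2d})$ with $r=\mathcal O(\epsilon\Gamma)$. Here $d$ is the doubling dimension, $2R$ bounds the diameter, and $\Gamma/2$ is a greedily computed lower bound on the optimum.

The obstacle is that the robust distance violates the triangle inequality. The original proof, the only one we know of, attaches to each data point its family of trimmed versions. It shows that nearby points have nearby families, and then carries this estimate through three nested optimizations. It uses five auxiliary lemmas and a case analysis, and it takes the covering property of the algorithm from Ding et al. [2021].

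**Our contributions:**

- We show that the RWC-clustering objective is a metric objective of the form displayed above, with $C$ replaced by a larger set that does not depend on the data. One identity (Lemma 3.2) thus replaces Lemmas C.3–C.5 of the original proof and the nested comparison built on them.
- We obtain the lower bound, the covering property, the size and the running time from one pigeonhole lemma, with no case analysis and no imported result on the algorithm.
- The proof works for all $z\ge1$, whereas the coupling calculation in the original Lemma C.3 is written for $z=1$. It allows any $r\le(1-\zeta)^{1/z}\epsilon\Gamma/2$, a threshold that is sharp for general covers.

### 1.1 Other related works

**Mass addition** is the idea behind our proof, and it is due to Nietert et al. [2022]. They observe that removing mass from one measure can be traded for adding mass to the other, and use this to derive a dual formula. Lemma 3.2 is the one-sided form of their principle. We prove it directly and claim only its use for coresets. The dummy-point reductions of Chapel et al. [2020] and Wang et al. [2024] are related, but their augmented costs are not metrics.

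**Trimmings and contamination neighborhoods** are classical in robust statistics, where the neighborhoods go back to Huber [1964]. Álvarez-Esteban et al. [2012] study Wasserstein distances between sets of trimmings. They record that $\nu$ is a trimming of $\mu$ exactly when $\mu$ is a contamination of $\nu$, which is the zero-distance case of Lemma 3.2.

**Gonzalez's algorithm** and its pigeonhole analysis come from Gonzalez [1985]. Our Lemma A.1 is the familiar version of that argument with one extra point, stated without metric axioms. Ding et al. [2021] showed that $2^{2d}$ rounds halve the radius, and applied this recursively. The lower bound $\Gamma$ and the triangle-inequality step behind it are from Anonymous [2025]. We reprove everything we need from these works.

## 2 Preliminaries

**Notations:** Fix a metric space $(\mathcal X,\mathrm{dist})$, an exponent $z\ge1$ and an outlier mass $\zeta\in[0,1)$. Put
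$$\kappa:=(1-\zeta)^{-1/z}.$$
As in Anonymous [2025], measures have finite support, and $\mathcal P(\mathcal X)$ denotes the probability measures. Inequalities between measures are pointwise. For a function $\rho$ of two arguments and a set $A$, we write $\rho(\mu,A):=\inf_{\nu\in A}\rho(\mu,\nu)$.

**Wasserstein distance:** A *plan* $\mathbf P$ is a non-negative matrix indexed by $\mathcal X\times\mathcal X$ with finitely many nonzero entries. We regard its row sums $\mathbf P\mathbf 1$ and column sums $\mathbf P^T\mathbf 1$ as measures. With $D_{xy}:=\mathrm{dist}^z(x,y)$, define
$$W(\mu,\nu)^z:=\min\{\langle\mathbf P,\mathbf D\rangle \mid \mathbf P\mathbf 1=\mu,\ \mathbf P^T\mathbf 1=\nu\}.$$
We use the standard fact that $W$ is a metric on $\mathcal P(\mathcal X)$ [Villani, 2009, Chapter 6].

**Robust Wasserstein distance:** A *trimming* of $\mu$ is a probability measure $\hat\mu$ with $(1-\zeta)\hat\mu\le\mu$. It arises by deleting mass $\zeta$ from $\mu$ and renormalizing. The one-sided and two-sided robust distances minimize over trimmings:
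$$\mathcal W(\mu,\nu):=\min_{\hat\mu}W(\hat\mu,\nu),\qquad \widetilde{\mathcal W}(\mu,\xi):=\min_{\hat\mu,\hat\xi}W(\hat\mu,\hat\xi).$$
Evaluating any of the three distances on a pair of data points takes time $\mathcal O(\mathcal T)$.

**Robust clustering and coresets:** The dataset $Q\subseteq\mathcal P(\mathcal X)$ is finite, with $|Q|\ge2$. The $k$-RWC-clustering problem minimizes
$$\mathsf{cost}(Q,C):=\max_{\mu\in Q}\mathcal W(\mu,C)$$
over all *$k$-center sets*, that is, sets $C\subseteq\mathcal P(\mathcal X)$ with $|C|=k$.

**Definition 2.1 (Coreset).** *A set $S\subseteq Q$ is an $\epsilon$-coreset if every $k$-center set $C$ satisfies*
$$|\mathsf{cost}(Q,C)-\mathsf{cost}(S,C)|\le\epsilon\cdot\mathsf{cost}(Q,C).$$

**Covers and doubling dimension:** A set $S\subseteq Q$ is an *$r$-cover* if $W(\mu,S)\le r$ for all $\mu\in Q$. The *doubling dimension* $d$ is the least integer such that each closed ball of $(Q,W)$ is covered by at most $2^d$ balls of half its radius. Since $|Q|\ge2$, we have $d\ge1$.

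**Gonzalez's algorithm:** Running $t$ rounds on a finite set $A$ under $\rho$ means choosing any $\nu^1\in A$, and then choosing
$$\nu^j\in\arg\max_{\mu\in A}\rho(\mu,C_{j-1})\quad\text{for }j=2,\dots,t,\qquad\text{where }C_j:=\{\nu^1,\dots,\nu^j\}.$$
Ties are broken arbitrarily and repetitions are allowed. If each point keeps track of its nearest center, at most $t|A|$ evaluations of $\rho$ are needed.

**Organization:** Section 3 explains the reduction to a metric objective. Section 4 states the algorithm and the theorem. Appendix A contains the complete proof.

## 3 Intuition and reduction

**Intuition of contaminating the centers:** An outlier costs nothing to transport if the center has an outlier of the same mass at the same place.

**Example 3.1 (Intuition).** *On the real line, let $\mu=(1-\zeta)\delta_1+\zeta\delta_{100}$ and $\nu=\delta_0$. Deleting the outlier of $\mu$ gives $\mathcal W(\mu,\nu)=1$. Copying it into the center gives $\eta=(1-\zeta)\delta_0+\zeta\delta_{100}$, and $W(\mu,\eta)=1/\kappa$. The two values differ only by the normalization $\kappa$.*

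Define the contamination neighborhoods of a center and of a center set by
$$\mathcal B(\nu):=\{\eta\in\mathcal P(\mathcal X)\mid\eta\ge(1-\zeta)\nu\},\qquad \mathcal B(C):=\bigcup_{\nu\in C}\mathcal B(\nu).$$

**Lemma 3.2 (Distance to a set).** *For all $\mu,\nu\in\mathcal P(\mathcal X)$, we have $\mathcal W(\mu,\nu)=\kappa\,W(\mu,\mathcal B(\nu))$. Hence every center set $C$ satisfies*
$$\mathcal W(\mu,C)=\kappa\,W(\mu,\mathcal B(C)).\tag{1}$$

On the right side of (1), the data point is unmodified and the distance is a metric. The outliers and the number of centers affect only the set $\mathcal B(C)$. This set is never computed, and we need to know nothing about its shape, because the distance to any nonempty set is 1-Lipschitz.

## 4 Acceleration

**Lower bound:** Run $k$ rounds of Gonzalez's algorithm on $Q$ under $\widetilde{\mathcal W}$, and set
$$\Gamma:=\max_{\mu\in Q}\widetilde{\mathcal W}(\mu,C_k).$$
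This takes time $\mathcal O(k|Q|\mathcal T)$.

**Theorem 4.1 (Lower bound; Anonymous [2025]).** *Every $k$-center set $C$ satisfies $\Gamma\le2\,\mathsf{cost}(Q,C)$.*

**Coreset:** The following is Algorithm 2 of Anonymous [2025], written recursively.

> **Algorithm 1** Coreset
>
> **Input:** the dataset $Q$, its doubling dimension $d$, and a radius $r$.
>
> Start with $S=\emptyset$ and call $\mathsf{Split}(Q)$, where $\mathsf{Split}(A)$ does the following.
>
> 1. Run $2^{2d}$ rounds of Gonzalez's algorithm on $A$ under $W$, and add the chosen centers to $S$.
> 2. Partition $A$ into clusters by assigning each point to a nearest chosen center.
> 3. Discard every point within $W$-distance $r$ of its center.
> 4. Call $\mathsf{Split}$ on each cluster that is still nonempty.
>
> **Output:** $S$.

**Theorem 4.2 (Coreset property; Anonymous [2025], with explicit constants).** *Suppose that $W(\mu,\xi)\le2R$ for all $\mu,\xi\in Q$. Let $0<r\le R$ satisfy*
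$$r\le\tfrac12(1-\zeta)^{1/z}\,\epsilon\,\Gamma.\tag{2}$$
*Then Algorithm 1 outputs an $\epsilon$-coreset $S$ for $k$-RWC-clustering on $Q$, with*
$$|S|\le\tfrac43\,(4R/r)^{2d}=\mathcal O\big((R/r)^{2d}\big).$$
*It evaluates $W$ at most $2^{2d}|Q|\lceil\log_2(2R/r)\rceil$ times, and so runs in time $\mathcal O(2^{2d}\cdot|Q|\cdot\mathcal T\cdot\log\frac Rr)$.*

The constant in the size bound depends only on $d$ (see Remark 4.4). The constant in the time bound is absolute, with the logarithm read as at least 1.

In the nontrivial range $\epsilon\le1$, condition (2) already implies $r\le R$. Indeed, every measure is a trimming of itself, so $\Gamma\le2R$. If $\Gamma=0$, the choice $r=0$ returns $S=Q$ and the size and time bounds are vacuous.

Taking infima over $C$ in $(1-\epsilon)\,\mathsf{cost}(Q,C)\le\mathsf{cost}(S,C)\le\mathsf{cost}(Q,C)$ gives the following.

**Corollary 4.3.** *For $\epsilon\le1$, the optimal values $\Delta_Q$ on $Q$ and $\Delta_S$ on $S$ satisfy $(1-\epsilon)\Delta_Q\le\Delta_S\le\Delta_Q$.*

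The next two remarks concern the constants and are not used in the proof.

**Remark 4.4 (The constant in the size bound).** The original statement leaves this constant unspecified. Under the hypotheses above it must depend on $d$. Take $2^d$ Dirac measures at mutual distance $2R$, with $k=1$, $\zeta=0$ and $\epsilon=0.9$. Then $\Gamma=2R$, so $r=0.9R$ is allowed. The algorithm returns all $2^d$ points, while $(R/r)^{2d}<1.24^d$.

If $Q$ lies within $R$ of one of its own points and $R/r\ge2$ is a power of two, the constant is absolute. Starting the induction in Appendix A.3 from radius $R$ then gives $|S|\le\frac43(R/r)^{2d}$.

**Remark 4.5 (The threshold is sharp for covers).** The error analysis applies to every $r$-cover satisfying (2), and in that generality it is exact. On the real line, take $k=1$, $0<\epsilon<1$ and
$$\xi^\pm=(1-\zeta)\delta_{\pm(1-\epsilon)}+\zeta\delta_{\pm1},\qquad S=\{\xi^+,\xi^-\},\qquad Q=S\cup\{\delta_1,\delta_{-1}\}.$$
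Starting Gonzalez's algorithm from $\delta_1$ gives $\Gamma=2$. The set $S$ is an $r$-cover for $r=\epsilon/\kappa$, which is equality in (2). For $C=\{\delta_0\}$, we have $\mathsf{cost}(Q,C)=1$ and $\mathsf{cost}(S,C)=1-\epsilon$.

## 5 Conclusion and future work

Once the outliers are moved to the centers, RWC-clustering measures ordinary Wasserstein distances from the data to a set, and its coreset theorem follows from the classical metric argument. Identity (1) holds for each data point separately, so it also turns robust Wasserstein $k$-median and $k$-means into problems of fitting sets in a metric space. It would be interesting to know whether this leads to smaller sampling-based coresets for those objectives.

## A Omitted proofs and details

### A.1 Distance to a set (Lemma 3.2)

*Proof of Lemma 3.2.* Write out the definitions, multiplying the plan by $1-\zeta$ in the first line:
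$$(1-\zeta)\,\mathcal W(\mu,\nu)^z=\inf\{\langle\mathbf P,\mathbf D\rangle\mid\mathbf P\mathbf 1\le\mu,\ \ \mathbf P^T\mathbf 1=(1-\zeta)\nu\},\tag{3}$$
$$W(\mu,\mathcal B(\nu))^z=\inf\{\langle\mathbf P,\mathbf D\rangle\mid\mathbf P\mathbf 1=\mu,\ \ \mathbf P^T\mathbf 1\ge(1-\zeta)\nu\}.\tag{4}$$
A plan feasible for (3) becomes feasible for (4) when the unused mass $\mu-\mathbf P\mathbf 1$ is added to its diagonal. This costs nothing, as $D_{xx}=0$. A plan feasible for (4) becomes feasible for (3) when each column $y$ is scaled down to have sum $(1-\zeta)\nu(\{y\})$. This does not increase the cost, as $\mathbf D\ge0$. So the two infima agree. Taking $z$-th roots, and then the minimum over $\nu\in C$, gives both claims. □

### A.2 Lower bound (Theorem 4.1)

**Lemma A.1 (Pigeonhole).** *Let $A$ be finite and let $\rho:A\times A\to\mathbb R$ be any function. Suppose that $A$ is a union of at most $t$ parts, and that $\rho(\mu,\xi)\le s$ whenever $\mu,\xi$ lie in a common part. Then $t$ rounds of Gonzalez's algorithm give $\rho(\mu,C_t)\le s$ for all $\mu\in A$.*

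*Proof of Lemma A.1.* Put $\nu^{t+1}:=\mu$. Among $\nu^1,\dots,\nu^{t+1}$, two terms $\nu^i,\nu^j$ with $i<j$ lie in a common part. Therefore
$$\rho(\mu,C_t)\le\rho(\mu,C_{j-1})\le\rho(\nu^j,C_{j-1})\le\rho(\nu^j,\nu^i)\le s.$$
The second inequality is the greedy rule, or an identity when $j=t+1$. □

*Proof of Theorem 4.1.* Divide $Q$ into at most $k$ parts according to a nearest center in $C$ under $\mathcal W$. Two points $\mu,\xi$ in the same part have trimmings $\hat\mu,\hat\xi$ within $W$-distance $\mathsf{cost}(Q,C)$ of the same center. Hence
$$\widetilde{\mathcal W}(\mu,\xi)\le W(\hat\mu,\hat\xi)\le2\,\mathsf{cost}(Q,C).$$
Apply Lemma A.1 with $A=Q$, $\rho=\widetilde{\mathcal W}$ and $t=k$. □

### A.3 Analysis of the coreset (Theorem 4.2)

*Proof of Theorem 4.2.* Put $K:=2^{2d}\ge4$, $R_j:=2R/2^j$ and $h:=\lceil\log_2(2R/r)\rceil\ge1$.

**Depth:** We show by induction that the input $A$ of each call at depth $j$ lies in a ball of $(Q,W)$ of radius $R_j$. This holds for $A=Q$ at depth $0$. Given such a ball, two applications of the doubling property of $Q$ cover it by at most $K$ balls of radius $R_j/4$. Each of these has diameter at most $R_{j+1}$. By Lemma A.1 with $\rho=W$ and $t=K$, every cluster of $A$ lies within $R_{j+1}$ of its center. This completes the induction.

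Since $R_h\le r$, a call at depth $h-1$ discards all its points. So calls occur only at depths $0,\dots,h-1$, and every point of $Q$ is eventually discarded. A discarded point is within $r$ of a member of $S$, so $S$ is an $r$-cover.

**Error:** For $\mu\in Q$, choose $\xi\in S$ with $W(\mu,\xi)\le r$. For any $k$-center set $C$, identity (1) and the triangle inequality give
$$\mathcal W(\mu,C)=\kappa\,W(\mu,\mathcal B(C))\le\kappa\,W(\xi,\mathcal B(C))+\kappa r\le\mathsf{cost}(S,C)+\kappa r.$$
Maximize over $\mu$, and use $S\subseteq Q$, condition (2) and Theorem 4.1:
$$0\le\mathsf{cost}(Q,C)-\mathsf{cost}(S,C)\le\kappa r\le\epsilon\Gamma/2\le\epsilon\cdot\mathsf{cost}(Q,C).$$

**Time complexity:** A call on $A$ evaluates $W$ at most $K|A|$ times, and its other work is $\mathcal O(K|A|)$. The inputs at any one depth are disjoint. Hence there are at most $K|Q|h$ evaluations, and the time is $\mathcal O(K|Q|h\,\mathcal T)$.

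**Coreset size:** There are at most $K^j$ calls at depth $j$, and each adds at most $K$ points. Since $2^h<4R/r$,
$$|S|\le K+K^2+\dots+K^h\le\tfrac43K^h\le\tfrac43\,(4R/r)^{2d}.\qquad\square$$
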